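# Collaborative Imputation Is Local: Model-Independent Windows for Linear Dependencies under Random Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative imputation fills all missing cells together by minimizing the total squared violation of dependency models, so each filling may depend on the whole series. The exact decomposition used for parallel imputation produces groups of exponential length, and classical decay estimates deteriorate with the condition number. We remove both obstacles for fixed linear models, when cells are missing at random and independently of the data. For $m$ attributes and models of window $w$, with a fixed missing rate or fixed Markov burst parameters, blocks of $O(m^2w^3/\epsilon^3)$ timestamps can be imputed separately with average relative loss $\epsilon$. The bound does not involve the coefficients, and needs neither stability nor stationarity. The order $m^2w^3$ is necessary for every method, as shown by time-varying Gaussian models at missing rate $1/2$. A model-independent block size also exists on planar grids under independent missingness. In three dimensions none exists, if never-observed cells are allowed.

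## 1 INTRODUCTION

Sensor data often lose many nearby readings at once, and the filling of one cell then constrains the fillings of others. Sun et al. [1] therefore impute all missing cells collaboratively. Each cell has a dependency model that predicts it from its neighbours, and the fillings minimize the total squared violation of these models.

This coupling lets an observation affect fillings arbitrarily far away. Yet parallel, streaming and sliding-window methods read only part of the series. They all rest on one question: *how much of the series must be read to fill a cell almost optimally?*

### 1.1 Challenges

**(1) Exact independence is rare.** Propositions 2 and 3 of [1] show that groups of models sharing no missing cell can be solved separately. Suppose each cell is predicted from the other attributes at its timestamp and from its own two temporal neighbours. Then a group ends only at a complete timestamp. If cells are missing independently at rate $\rho$, such timestamps are $(1-\rho)^{-m}$ apart on average.

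**(2) Approximate independence seems to depend on the models.** The inverse of a banded positive definite matrix with condition number $\kappa$ decays over a distance $O(w\sqrt\kappa)$ [2]. This gives no uniform bound near unit roots or for nearly collinear attributes.

**(3) The loss should be relative.** Strong dependencies can make the optimal error arbitrarily small compared with the data. A real-valued cell can also carry arbitrarily much information, so the entropy arguments available for finite alphabets [3] give no uniform bound.

### 1.2 Contributions

Throughout, the models are linear and fixed in advance, and the missing pattern is independent of the data.

1. We give a parallel algorithm without communication. Each processor can compute a *gap* that bounds its loss against the global optimum (Proposition 1).
2. For time series with random missingness, the average gap in a block of length $L$ is $O((m^2w^3/L)^{1/3})$ for all coefficients (Theorem 4).
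3. For some time-varying Gaussian models at missing rate $1/2$, every method limited to radius $2^{-25}m^2w^3$ loses an arbitrarily large factor on a constant fraction of the cells (Theorem 5).
4. Model-independent locality holds in dimension two under independent missingness (Theorem 6). It fails in dimension three (Theorem 7). Both statements allow never-observed cells.

Proofs are in Appendix A.

## 2 PROBLEM STATEMENT

### 2.1 Imputation Cost

The *sites* form a finite box in $\mathbb Z^d$, with the sup-norm distance, and each site holds $m$ *cells*. For $d=1$ the sites are timestamps and the cells are attribute values. Let $x$ be the vector of true values and $M$ the set of missing cells.

**Definition 1.** A *dependency model* of window $w\ge1$ is an affine residual, attached to a site, that involves only cells within distance $w$ of that site. Stacking the residuals gives the *imputation cost*

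$$\Theta(x')=\|Ax'-b\|^2. \tag{1}$$

The *optimal filling* $\hat x$ minimizes $\Theta$ among the vectors that agree with $x$ outside $M$.

The cost of [1] with linear models is the case of one residual per cell. Our coefficients may differ from site to site. We assume that the columns $a_j$ of $A$ are linearly independent. An arbitrarily small ridge term ensures this, and no bound on the gap will depend on its size.

For a set $S$ of cells, $V_S$ is the span of $\{a_j:j\in S\}$ and $P_S$ is the orthogonal projection onto it. We put

$$q_i=\operatorname{dist}^2(a_i,V_{M\setminus i}).$$

We say that the data *follow the models* if $x$ is Gaussian with precision matrix $A^\top A$ and $b=A\,\mathbb Ex$. Gaussian vector autoregressions are examples, including time-varying, unit-root and explosive ones.

### 2.2 Missing Cells

Some cells may be *fixed*, that is, always observed or never observed. This covers latent states. The remaining cells form the set $\mathcal R$ of *random* cells. For $i\in\mathcal R$, let $\pi_i=\Pr(i\in M\mid M\setminus i)$.

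**Assumption 1.** $M$ is independent of $x$, and for every $i\in\mathcal R$:

- **1.1** $\pi_i(1-\pi_i)\ge\gamma>0$.
- **1.2** $\pi_i$ depends on the status of at most $r$ other cells.

Independent missingness at rate $\rho$ has $r=0$ and $\gamma=\rho(1-\rho)$. Bursts generated by independent two-state Markov chains, one per attribute, have $r=2$.

## 3 LOCAL IMPUTATION

### 3.1 Parallel Algorithm

**Definition 2.** Let $T$ be a box of sites. A cell is *inner*, written $j\in I(T)$, if all sites within distance $w$ of it lie in $T$. A cell is on the *border*, written $j\in\partial T$, if it is within distance $w$ of $T$ and is not inner.

Let $\Pi_T$ be the orthogonal projection that keeps the residuals attached to $T$. Then

$$\begin{aligned}
&\Pi_Ta_j=a_j\ \text{ for } j\in I(T), &&\Pi_Ta_j=0\ \text{ for } j\notin I(T)\cup\partial T,\\
&\Pi_T\Pi_{T'}=0\ \text{ for } T\cap T'=\emptyset,\quad &&\Pi_T\Pi_B=\Pi_T\ \text{ for } T\subseteq B.
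\end{aligned}\tag{2}$$

**Definition 3.** A *local filling* $\tilde x$ of a box $B$ minimizes $\|\Pi_B(Ax'-b)\|^2$. The missing inner cells and all border cells are free, and the observed inner cells keep their values.

**Definition 4.** For $i\in I(B)$ and $S=M\cap I(B)$, let

$$q_i^+=\operatorname{dist}^2(a_i,V_{S\setminus i}),\qquad q_i^-=\operatorname{dist}^2(a_i,V_{S\setminus i}+\Pi_BV_{\partial B}).$$

The *gap* of $i$ is $h_i^B=1-q_i^-/q_i^+\in[0,1]$. For the other cells of $B$ we set $h_i^B=1$.

The gap compares knowing everything outside $I(B)$ with knowing nothing there. It depends on $M$ only through $(M\cap I(B))\setminus i$.

**Algorithm 1: Local collaborative imputation**

1. Partition the sites into blocks of side $L$.
2. For each block in parallel, enlarge it by $w$ in every direction.
3. Compute a local filling of the enlarged block.
4. Return the fillings and gaps of the missing cells of the original block.

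For $d=1$, this is also a streaming algorithm with delay $L+O(w)$.

### 3.2 Meaning of the Gap

**Proposition 1.** Fix $M$, and take expectations over $x$.

(a) If $T\subseteq B$ and $i$ is a cell of $T$, then $h_i^B\le h_i^T$.

(b) Let $i\in M$ have gap $h=h_i^B<1$. If $\xi=Ax-b$ satisfies $\mathbb E\xi\xi^\top\preceq\sigma^2\mathrm{Id}$, then

$$\mathbb E(\tilde x_i-\hat x_i)^2\le\frac{h}{1-h}\cdot\frac{\sigma^2}{q_i}.$$

(c) If the data follow the models, then $\hat x_i$ is the conditional mean of $x_i$ given all observed cells, and $\mathbb E(\hat x_i-x_i)^2=1/q_i$. For $i$ as in (b),

$$\mathbb E(\tilde x_i-x_i)^2\le\frac1{1-h}\,\mathbb E(\hat x_i-x_i)^2 .$$

By (a), the enlargement in Line 2 only reduces gaps, so it suffices to analyse the original blocks.

*Remark.* The positive results use the projections only through Formula 2. They therefore cover every Gaussian Markov field whose precision matrix $Q$ has range $w$. Take any $A$ with $A^\top A=Q$ and set $\Pi_T=P_{I(T)}$, which satisfies Formula 2. The local filling then maximizes the conditional density of the inner cells given the border.

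## 4 GUARANTEE FOR TIME SERIES

### 4.1 Two Deterministic Bounds

Fix a box $B$, partitioned into smaller boxes called *tiles*, and let $S=M\cap I(B)$. For $i\in I(T)$, where $T$ is a tile, let $u_i$ be the unit vector along the component of $a_i$ orthogonal to $V_{S\setminus i}$. When all cells outside $I(B)$ are known, the error at $i$ is proportional to $\langle u_i,\xi\rangle$. Define the *leakage*

$$t_i=\|u_i-\Pi_Tu_i\|^2 .$$

The key fact is that all leakages in a tile are increments of a single function. Its range is bounded by a count of cells, whatever the scales of the coefficients.

**Lemma 2.** For each tile $T$ there is a function $\Phi$ of $M$ with $0\le\Phi\le|\partial T|$, such that $\Phi(M\cup i)-\Phi(M\setminus i)=t_i$ for all $i\in I(T)$.

Vectors $u_i$ that stay in different tiles are almost orthogonal. Hence the border of $B$ can influence only a few tiles.

**Lemma 3.** There are $\omega_T=\omega_T(M)\ge0$ with $\sum_T\omega_T\le|\partial B|$, such that $h_i^B\le2t_i+2\omega_T$ for all $i\in I(T)\setminus M$.

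### 4.2 Upper Bound

A bounded monotone function of many random bits cannot be sensitive to most of them. Together with the two lemmas, this gives the main guarantee.

**Theorem 4.** Let $d=1$ and let Assumption 1 hold. For all dependency models of window $w$ and every block $B$ of $L$ timestamps,

$$\frac1{mL}\sum_{i\in\mathcal R\cap B}\mathbb E\,h_i^B\ \le\ \frac{21}{\gamma}\left(\frac{(r+1)\,m^2w^3}{L}\right)^{1/3}.$$

For example, take $L\ge(21/(\gamma\epsilon\alpha))^3(r+1)m^2w^3$. By Markov's inequality, the random cells with gap above $\epsilon$ make up an expected fraction at most $\alpha$ of the block. If the data follow the models, every other missing random cell is filled within a factor $1/(1-\epsilon)$ of the Bayes risk.

Some randomness is necessary. A long random walk observed only every $4L$ steps leaves most blocks without any observation.

### 4.3 Lower Bound

**Definition 5.** For Gaussian data, a missing cell is *$(R,K)$-nonlocal* if its conditional variance given the observed cells within distance $R$ is at least $K$ times its conditional variance given all observed cells.

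At such a cell, every method of radius $R$ loses a factor $K$, even if it knows all the models and all of $M$.

**Theorem 5.** Let $mw\ge2^{12}$, $R=2^{-25}m^2w^3$ and $K\ge1$. Let every cell be missing independently with probability $1/2$. There is a series with $m$ attributes that follows time-varying models of window $w$, one per cell, with the following property. At least a third of its cells, conditionally on being missing, are $(R,K)$-nonlocal with probability at least $1/5$.

Thus, at this missing rate and a small constant accuracy, the worst-case window has order exactly $m^2w^3$. The construction explains the cube. A state of dimension $D=mw$ can make about $D^2$ cells sensitive to one extra observation. It can also carry about $D$ such observations at once, each across about $D^3$ cells.

## 5 GUARANTEE FOR SPATIAL DATA

In a tile of side $\ell$, the function of Lemma 2 has range of order $\ell^{d-1}$, while the number of missing cells fluctuates by $\ell^{d/2}$. These are equal at $d=2$, which turns out to be the critical dimension.

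**Theorem 6.** Let $d=2$ and let Assumption 1 hold with $r=0$. For every $\epsilon>0$ there is $L=L(\epsilon,m,w,\gamma)$ such that, for all dependency models of window $w$ and every $L\times L$ block $B$,

$$\frac1{mL^2}\sum_{i\in\mathcal R\cap B}\mathbb E\,h_i^B\le\epsilon .$$

**Theorem 7.** There is an absolute constant $m$ with the following property. For all $R$ and $K$, there is a field on a cube in $\mathbb Z^3$, with $m$ cells per site, that follows models of window $1$ and satisfies:

- At each site, 20 cells are missing independently with probability $1/2$. The other cells are fixed, and some of them are never observed.
- Every random cell, conditionally on being missing, is $(R,K)$-nonlocal with probability at least $0.9$.

By Proposition 1(c), such a nonlocal cell has gap at least $1-1/K$ in any block of side at most $R$. So Theorem 6 is false for $d=3$.

## 6 RELATED WORK

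**Parallel imputation.** Our starting point is the cost and the exact decomposition of [1]. Exact Gaussian smoothing can also be parallelized by exchanging messages along the whole series [4]. We ask instead which observations are needed at all.

**Decay of influence.** The decay bound of [2] depends on conditioning. In kriging, locality is called the screening effect. Stein [5] studies it for a fixed stationary process under spectral conditions, and Schäfer et al. [6] prove exponential screening for Green's functions of elliptic operators. Our guarantee is polynomial and holds on average over cells, but it is uniform over all models of a given window.

**Inference with randomly revealed values.** The closest result is by El Alaoui and Montanari [3]. For finite alphabets on amenable graphs, they show that local posterior marginals are asymptotically optimal at almost every revealing rate. Their proof bounds mutual information by the size of a boundary. Lemma 2 replaces this entropy bound by a dimension count. This gives relative error for real values, at every rate in $(0,1)$, when $d\le2$. Rebeschini and van Handel [7] show in other models that conditioning can create long-range dependence.

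**Borrowed ideas.** Comparing a boundary term with fluctuations in the volume is the argument of Imry and Ma [8], made rigorous by Aizenman and Wehr [9]. Our proof of Theorem 6 adapts it, using a change of measure and a comparison of scales in the spirit of [10]. The function in Lemma 2 resembles the index of a pair of projections [11]. The lower bounds use ramp secret sharing [12], generic network codes [13] and fat-trees [14].

## 7 CONCLUSION

For fixed linear models and random missingness, collaborative imputation of a time series is local at a scale that does not depend on the coefficients. The worst-case scale is $m^2w^3$. With never-observed cells allowed, such locality extends to dimension two and fails in dimension three.

Our constants are not optimized, and the block size in Theorem 6 is very large. In practice, the computable gap is the better way to choose $L$. We leave open the sharp dependence on $\epsilon$, the sharp window for time-invariant models, and whether Theorem 7 holds without fixed cells. Models learned from the same incomplete block are not covered.

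## A PROOFS

### A.1 Proof of Proposition 1

For $i\in I(B)$, put $Z_B=V_{M\setminus i}+V_{I(B)^c}+\ker\Pi_B$. By Formula 2, $Z_B$ is the orthogonal sum of $V_{S\setminus i}+\Pi_BV_{\partial B}$ and $\ker\Pi_B$. Since $a_i\perp\ker\Pi_B$, we have $q_i^-=\operatorname{dist}^2(a_i,Z_B)$. The inclusions $V_{S\setminus i}\subseteq V_{M\setminus i}\subseteq Z_B$ give $q_i^-\le q_i\le q_i^+$, and hence

$$q_i^-\ge(1-h_i^B)\,q_i. \tag{3}$$

(a) The claim is trivial unless $i\in I(T)$. In that case $Z_B\subseteq Z_T$ and $I(T)\subseteq I(B)$. So passing from $T$ to $B$ cannot decrease $q_i^-$ or increase $q_i^+$.

(b) Let $v$ and $\tilde v$ be the components of $a_i$ orthogonal to $V_{M\setminus i}$ and to $Z_B$. The optimal residual $\xi+\sum_{j\in M}(\hat x_j-x_j)a_j$ is orthogonal to $v\in V_M$. Likewise, the local residual $\Pi_B\xi+\sum_{j\in S\cup\partial B}(\tilde x_j-x_j)\Pi_Ba_j$ is orthogonal to $\tilde v\in V_S+\Pi_BV_{\partial B}$. Therefore

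$$\hat x_i-x_i=-\frac{\langle v,\xi\rangle}{q_i},\qquad \tilde x_i-x_i=-\frac{\langle\tilde v,\xi\rangle}{q_i^-}. \tag{4}$$

Since $v-\tilde v\in Z_B$, we have $\langle v,\tilde v\rangle=q_i^-$, so

$$\left\|\frac{\tilde v}{q_i^-}-\frac v{q_i}\right\|^2=\frac1{q_i^-}-\frac1{q_i}.$$

Formulas 3 and 4 now give (b).

(c) A Gaussian conditional mean is the conditional mode, which is $\hat x$. The vector $\xi$ is centred, and its covariance is the projection onto the range of $A$, which contains $v$. By Formula 4, the global error has second moment $1/q_i$ and the local error has second moment at most $1/q_i^-$. Apply Formula 3. ∎

### A.2 Proof of Lemma 2

Define

$$\Phi(M)=\operatorname{tr}\big[(\mathrm{Id}-\Pi_T)(P_S-P_{S\setminus I(T)})\big].$$

For $i\in I(T)$, the set $S\setminus I(T)$ does not depend on the status of $i$, and $P_{S\cup i}-P_{S\setminus i}=u_iu_i^\top$. So the increment of $\Phi$ is $t_i$.

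The difference $P_S-P_{S\setminus I(T)}$ is the projection onto $Z=V_S\cap V_{S\setminus I(T)}^\perp$, which has dimension $|S\cap I(T)|$. In particular, $\Phi\ge0$.

Let $U=V_{S\cap I(T)}\cap V_{\partial T}^\perp$, so that $\dim U\ge\dim Z-|\partial T|$. By Formula 2, $U$ lies in the range of $\Pi_T$, and is thus orthogonal to all columns outside $I(T)\cup\partial T$. It is orthogonal to the border columns by definition. Hence $U\subseteq Z$.

Compute the trace in an orthonormal basis of $Z$ that extends one of $U$. The vectors in $U$ contribute $0$, and each of the at most $|\partial T|$ others contributes at most $1$. ∎

### A.3 Proof of Lemma 3

Let $P$ be the projection onto $(V_S+\Pi_BV_{\partial B})\cap V_S^\perp$. Its rank is at most $|\partial B|$. Put

$$\omega_T=\operatorname{tr}(\Pi_TP)=\|P\Pi_T\|_F^2 .$$

The projections $\Pi_T$ are mutually orthogonal, so $\sum_T\omega_T\le|\partial B|$.

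If $i\notin M$, then $S\setminus i=S$, and Pythagoras' theorem gives $q_i^-=q_i^+(1-\|Pu_i\|^2)$. Thus

$$h_i^B=\|Pu_i\|^2\le2\|u_i-\Pi_Tu_i\|^2+2\|P\Pi_Tu_i\|^2\le2t_i+2\omega_T .\qquad∎$$

### A.4 Proof of Theorem 4

Put $D=mw$ and $\delta=D\big((r+1)/(mL)\big)^{1/3}$. The claimed bound is $21\delta/\gamma$. We may assume $\delta<1$ and $\gamma\le1/4$.

Then $s_0=(r+1)^{1/3}(mL)^{2/3}$ lies in $[m,mL]$. Cut $B$ into tiles of $\ell=\lceil s_0/m\rceil$ timestamps, the last possibly shorter, and put $s=m\ell\in[s_0,2s_0]$. There are at most $2mL/s$ tiles. Every interval has at most $4D$ border cells, and at most $2D$ of its own cells are not inner.

For $i\in\mathcal R$ let $\zeta_i=\mathbf 1[i\in M]-\pi_i$. Conditioning on $M\setminus i$ shows that, for every function $f$,

$$\mathbb E[\zeta_if(M)]=\mathbb E\big[\pi_i(1-\pi_i)\big(f(M\cup i)-f(M\setminus i)\big)\big]. \tag{5}$$

In particular, $\mathbb E\zeta_i\zeta_j=0$ unless $i=j$ or $\pi_j$ depends on $i$. Also $|\mathbb E\zeta_i\zeta_j|\le1/4$ always. By Assumption 1.2, the sum of $\zeta_i$ over $\mathcal R\cap I(T)$ has second moment at most $(r+1)s/4$.

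Apply Formula 5 to $f=\Phi-2D$, which satisfies $|f|\le2D$ by Lemma 2. The Cauchy–Schwarz inequality gives

$$\sum_{i\in\mathcal R\cap I(T)}\mathbb E[\pi_i(1-\pi_i)t_i]\le D\sqrt{(r+1)s}. \tag{6}$$

None of $\pi_i$, $t_i$ and $h_i^B$ depends on the status of $i$. So Assumption 1.1 and Lemma 3 give, for $i\in\mathcal R\cap I(T)$,

$$\gamma\,\mathbb Eh_i^B\le\mathbb E\big[\pi_i\mathbf 1[i\notin M]\,h_i^B\big]\le2\,\mathbb E[\pi_i(1-\pi_i)t_i]+2\,\mathbb E\omega_T .$$

Sum over cells and tiles, using Formula 6 and $\sum_T\omega_T\le4D$. Bound the gaps of the remaining cells by $1$. We obtain

$$\frac{\gamma}{mL}\sum_{i\in\mathcal R\cap B}\mathbb Eh_i^B\le4D\sqrt{\frac{r+1}s}+\frac{4\gamma D}{s}+\frac{8Ds}{mL}\le4\delta+\delta+16\delta.\qquad∎$$

### A.5 Proof of Theorem 5

Let $\Delta$ be the largest multiple of 32 with $128\Delta\le mw$. Then $\Delta\ge32$ and $\Delta\ge mw/256$, which imply $m(R+1)\le\Delta^3$.

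**Step 1: a segment that is sensitive to one observation.** Put $N=\Delta^2$ and $F=N/2-2\Delta$. A *segment* consists of the cells

$$x_j=\sum_{\substack{1\le l\le F\\|j-2l|\le2\Delta}}\alpha_{jl}z_l+\sum_{k=1}^{4\Delta}\beta_{jk}\,\delta^kg_k+\delta^{4\Delta+1}\eta_j,\qquad1\le j\le N.$$

Here $z_l,g_k,\eta_j$ are independent standard Gaussians, the numbers $\alpha_{jl},\beta_{jk}$ are algebraically independent, and $\delta>0$ is small. Note that $x_N$ involves no $z_l$.

Let $O$ be the set of observed indices below $N$. Call $O$ *regular* if $\big||O\cap[1,j]|-j/2\big|\le\Delta$ for all $j<N$. By Kolmogorov's inequality, this fails with probability at most $1/4$. If $O$ is regular, then $|O|=F+e$ with $0\le e\le3\Delta$. Moreover, the $l$-th observed cell involves $z_l$ for every $l\le F$.

Let $O'\supseteq O$ have $F+e'$ elements, with $e'\le4\Delta$. By the Cauchy–Binet formula, $\det\operatorname{Cov}(x_{O'})$ is the sum of the squared maximal minors of the coefficient matrix. The columns $z_1,\dots,z_F,g_1,\dots,g_{e'}$ give strictly the lowest power of $\delta$.

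This minor is nonzero. Indeed, match each $z_l$ to the $l$-th observed cell and the $g_k$ to the other cells. This exhibits a monomial of the determinant, and the coefficients are algebraically independent. Hence $\det\operatorname{Cov}(x_{O'})\asymp\delta^{e'(e'+1)}$ as $\delta\to0$.

Taking ratios of determinants, for a missing index $i<N$ we get

$$\operatorname{Var}(x_i\mid x_O)\asymp\delta^{2e+2},\qquad\operatorname{Var}(x_i\mid x_O,x_N)\asymp\delta^{2e+4}.$$

There are finitely many pairs $(O,i)$. Fix $\delta$ so that, for all of them with $O$ regular,

$$\operatorname{Var}(x_i\mid x_O)\ge2K\operatorname{Var}(x_i\mid x_O,x_N). \tag{7}$$

**Step 2: moving that observation away.** Concatenate $10m\Delta$ independent segments. Move the last cell of each segment to the last position of the segment $\Delta$ places later. Discard cells moved beyond the end, and fill the first $\Delta$ vacancies with independent standard Gaussians.

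**Step 3: realizing the sequence by short models.** Split the sequence into groups of $p=32\Delta$ cells; note that $p$ divides $N$. At the cut after group $t$, let $\sigma_t$ list:

- the at most $2\Delta$ variables $z_l$ used on both sides of the cut;
- the $4\Delta$ variables $g_k$ of the segment in progress, if there is one;
- the at most $\Delta$ moved cells of completed segments that await placement.

Pad $\sigma_t$ with zeros to length $p/4$. Group $t+1$ and $\sigma_{t+1}$ are linear functions of $\sigma_t$ and of Gaussians not used before.

After group $t$, insert $p$ *share* cells

$$y_t=U\chi_t+\lambda U'\sigma_t .$$

Here $\chi_t\in\mathbb R^{3p/4}$ is a fresh standard Gaussian vector, $[U\ U']$ is invertible, and any $3p/4$ rows of $U$ are independent.

Let the *frame* $X_t$ consist of group $t$ and its shares. For $\lambda>0$, $\sigma_t$ is a linear function of $X_t$. So $X_{t+1}=\Psi_tX_t+\varepsilon_t$ for some matrices $\Psi_t$ and independent Gaussian vectors $\varepsilon_t$, with $X_0=0$. Add independent $N(0,\nu^2\mathrm{Id})$ noise to every $\varepsilon_t$.

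Each cell is now a linear function of fewer than $4p\le mw$ preceding cells, plus independent noise of positive variance. Rescale the cells to make these variances $1$, which changes no variance ratio. Writing $m$ cells per timestamp gives a series that follows models of window $w$, one per cell.

**Step 4: nonlocality.** Consider a cell $x_i$ with $i<N$, in a segment whose last cell was not discarded. More than a third of all cells are of this kind. Its window of radius $R$ extends at most $\Delta^3$ positions each way. The window therefore misses the moved cell $x_N$, which is at least $2\Delta^3$ positions away, and meets at most $\Delta^2$ frames.

Given that $i$ is missing, consider three independent events:

- $O$ is regular. This has probability at least $1/2$.
- $x_N$ is observed. This has probability $1/2$.
- Each frame meeting the window has at most $3p/4$ observed shares. By Hoeffding's inequality, this has probability at least $1-\Delta^2e^{-4\Delta}>0.9$.

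All three hold with probability above $1/5$. Suppose that they do.

At $\lambda=\nu=0$, the observed cells in the window have nonsingular covariance. The shares and the other segments are then independent of the segment of $i$. So the variance of $x_i$ given the observed window is at least $\operatorname{Var}(x_i\mid x_O)$, and Formula 7 applies.

Conditional variances are continuous in the covariance wherever the conditioning variables are nonsingular. There are finitely many cells and patterns. Choosing first $\lambda>0$ and then $\nu>0$ small, we keep the variance given the window at least $K\operatorname{Var}(x_i\mid x_O,x_N)$ in all cases. Conditioning on all observed cells can only reduce the latter variance. ∎

### A.6 Proof of Theorem 6

Put

$$C=\frac{64w}{\gamma\epsilon},\qquad\Gamma=\exp\frac{mC^2}{2\gamma},\qquad J=\left\lceil\Big(\frac{2\Gamma}{\gamma\epsilon}\Big)^2\right\rceil .$$

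Choose integers $\ell_0,\dots,\ell_{2J}=L$, each dividing the next, with $\ell_0\ge\max(2w,C/\gamma)$. Let them grow fast enough that, for every even $k<2J$,

$$\frac{4w}{\ell_{k+1}}+\frac{\Gamma\ell_k}{\ell_{k+1}}+2\Gamma\ell_{k+1}\sqrt{\frac{8mw}{\ell_{k+2}}}\le\frac{\gamma\epsilon}4. \tag{8}$$

These sides define nested partitions of $B$ into squares. A square of side $\ell\ge2w$ has at most $8mw\ell$ border cells, and a fraction at most $4w/\ell$ of its cells is not inner.

Let $g_i^{(k)}$ be $\mathbf 1[i\in\mathcal R\setminus M]$ times the gap of $i$ in its square of side $\ell_k$. Let $\mu_k$ be the average of $\mathbb Eg_i^{(k)}$ over the cells of $B$. By Proposition 1(a), $1\ge\mu_0\ge\dots\ge\mu_{2J}\ge0$. So some even $k$ satisfies $\mu_k-\mu_{k+2}\le1/J$. Fix this $k$.

Fix a square $T$ of side $\ell=\ell_{k+1}$. Let $G$ and $G'$ be the averages of $g^{(k)}$ and $g^{(k+2)}$ over its cells, so that $0\le G'\le G\le1$. The contributions to $G$ from different squares of side $\ell_k$ are independent. Hence $\operatorname{Var}G\le(\ell_k/\ell)^2$.

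Apply Lemmas 2 and 3 to the square of side $\ell_{k+2}$ containing $T$, with tiles of side $\ell$. Since $G'\le1$,

$$G'\le2\bar t+2\min(1,\omega_T)+\frac{4w}\ell,\qquad\text{where }\ \bar t=\frac1{m\ell^2}\sum_{i\in\mathcal R\cap I(T)}t_i. \tag{9}$$

Let $\mathbb E_\theta$ denote expectation after adding $\theta\in[0,C/\ell]$ to the missing probability of each cell in $\mathcal R\cap I(T)$. This is allowed because $C/\ell\le\gamma\le1-\pi_i$. By Lemma 2,

$$\frac{d}{d\theta}\mathbb E_\theta\Phi=m\ell^2\,\mathbb E_\theta\bar t,\qquad0\le\Phi\le8mw\ell .$$

The mean value theorem gives a $\theta$ with $\mathbb E_\theta\bar t\le8w/C$.

The likelihood ratio of this law to the original one has second moment

$$\prod_{i\in\mathcal R\cap I(T)}\Big(1+\frac{\theta^2}{\pi_i(1-\pi_i)}\Big)\le\Gamma^2 .$$

So $\mathbb E_\theta|Y|\le\Gamma\sqrt{\mathbb EY^2}$ for every $Y$. With Formula 9, this gives

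$$\begin{aligned}
\mathbb EG&=\mathbb E_\theta[\mathbb EG-G]+\mathbb E_\theta[G-G']+\mathbb E_\theta G'\\
&\le\frac{\Gamma\ell_k}\ell+\Gamma\sqrt{\mathbb E(G-G')}+\frac{16w}C+2\Gamma\sqrt{\mathbb E\omega_T}+\frac{4w}\ell .
\end{aligned}$$

By Lemma 3, the average of $\omega_T$ over all $T$ is at most $8mw\ell^2/\ell_{k+2}$. Average the last inequality over $T$, using concavity of the square root and Formula 8:

$$\mu_{2J}\le\mu_k\le\frac{\gamma\epsilon}4+\frac{16w}C+\frac\Gamma{\sqrt J}\le\gamma\epsilon .$$

Finally, $\mathbb Eg_i^{(2J)}=(1-\pi_i)\,\mathbb Eh_i^B\ge\gamma\,\mathbb Eh_i^B$ for $i\in\mathcal R$. ∎

### A.7 Proof of Theorem 7

Let $c=20$ and $c_j=256^jc$. Choose $J\ge2$ with $32^{J-1}\ge2R$, and take the sites $\{0,\dots,32^J-1\}^3$. The aligned cubes of side $32^j$ form *level* $j$ of a tree, in which each non-leaf has $2^{15}$ children.

**Step 1: a network of bounded density.** A cube of level $j\ge1$ owns a *switch*. Its points are the sites of the cube whose three coordinates are congruent to $2^{j-1}$ modulo $2^j$. They form a grid of side $n=16^j$. Adjacent points are joined by $256c$ wires in each direction.

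The grid has $256^j$ lines parallel to the first axis. At the first point of each line, place the following *outputs*:

- for $j<J$, $127c/2$ *sinks* and $c$ *uplinks*;
- for $j=J$, $129c/2$ sinks.

A switch thus has $k_j=127c_j/2$ sinks and $c_j$ uplinks if $j<J$, and $k_J=129c_J/2$ sinks if $j=J$. A cube of level 0 is a single site. It has $c$ uplinks, called *sources*.

An uplink from level $j-1$ is a wire to the unique level-$j$ switch point in the same aligned cube of side $2^j$. Each line of a switch then receives $4\cdot32\cdot c=128c$ uplinks, which are its *inputs*.

Each source and each sink is a single arc. Lay the other wires along the axes, changing one coordinate at a time, and subdivide them into arcs of length 1. Wires connect only at their endpoints.

A subdivided wire in or into a level-$j$ switch visits only sites having a coordinate of 2-adic valuation $j-1$ or $j-2$. So each site is used by at most six levels, and each level uses it for $O(c)$ arcs. Each site is therefore the tail of at most $m$ arcs, for an absolute constant $m$.

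**Step 2: switches route freely.** We claim that any set of inputs of a switch can be joined by arc-disjoint paths to any equally large set of outputs.

Let $Z$ be a set of grid points, with $E$ grid edges to its complement. By the max-flow min-cut theorem, it suffices to show that the chosen inputs in $Z$ outnumber the chosen outputs in $Z$ by at most $256cE$. This excess is at most the number of inputs in $Z$, and also at most the number of outputs outside $Z$. So it is at most $128c$ times the number of lines meeting $Z'$, the smaller of $Z$ and its complement.

At most $E$ lines meet $Z'$ without lying in it. To count the others, join each ordered pair of points by correcting the coordinates in turn. Each directed edge is used at most $n^4/4$ times, so $|Z'|n^3/2\le En^4/4$. Hence at most $|Z'|/n\le E$ lines lie in $Z'$. This proves the claim.

**Step 3: the maximum flow.** Let $S$ be a set of sources. For a site $v$, let $o_v$ count the sources of $S$ at $v$. For a cube $v$ of level $j\ge1$, put

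$$s_v=\sum_{u\text{ child of }v}o_u,\qquad o_v=\min\{c_j,(s_v-k_j)_+\}.$$

We claim that the maximum number of arc-disjoint paths from $S$ to the sinks is

$$f(S)=\sum_{j\ge1}\ \sum_{v\text{ of level }j}\min(s_v,k_j). \tag{10}$$

By Step 2, this value is attained by sending $\min(s_v,k_j)$ paths to the sinks of each switch and, below the root, $o_v$ paths to its uplinks.

For the converse, let $f_v$ be the part of the sum belonging to the subtree of $v$. We show by induction that at most $f_v$ paths end at sinks of this subtree, and at most $f_v+o_v$ end at these sinks or at the uplinks of $v$. This is clear for sites. If $k$ outputs of $v$ are allowed, the bounds for the children limit the number of paths to both $\sum_uf_u+s_v$ and $\sum_uf_u+k$. Taking $k=k_j$ and $k=k_j+c_j$ completes the induction.

**Step 4: the field.** Every arc is a cell, located at its tail. The sources $x_i$ are independent standard Gaussians, and are the random cells. Every other arc $e$ satisfies

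$$x_e=\sum_{e'\text{ entering the tail of }e}\alpha_{ee'}x_{e'}+\nu\xi_e,$$

with algebraically independent coefficients and independent standard Gaussians $\xi_e$. Sinks are always observed, and the remaining non-source arcs are never observed. Pad each site to $m$ cells with independent standard Gaussian cells that are always observed.

By algebraic independence, this linear system and all its principal subsystems are invertible. The field follows models of window 1, whose residuals are the sources, the padding cells and the $\xi_e$. The vector of sinks equals $Hx_{\mathcal R}$ plus $\nu$ times independent noise, where neither $H$ nor that noise depends on $\nu$.

As in [13], the columns of $H$ indexed by $S$ have rank $f(S)$. For the lower bound, set the coefficients to 1 along $f(S)$ disjoint paths and to 0 elsewhere. Some minor of that order becomes $\pm1$, so it is a nonzero rational function of the coefficients. For the upper bound, take $f(S)$ arcs separating $S$ from the sinks. When $\nu=0$ and the input is supported on $S$, solving the subsystem on the sink side expresses all sinks linearly in these arcs.

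**Step 5: typical patterns.** Now let $S$ be the set of missing sources. By induction, $s_v$ is symmetric about $64c_j$, and $o_v$ is symmetric about $c_j/2$ below the root. Clipping does not increase variance, so $\operatorname{Var}s_v\le2^{15j}c/4$. Chebyshev's inequality gives

$$\Pr\big(|s_v-64c_j|\ge c_j/2\big)\le2^{-j}/c .$$

Fix a source $i$. Given $i\in S$, with probability at least $1-2/c=0.9$, every cube $v$ of level $j\ge1$ containing $i$ satisfies $|s_v-64c_j|<c_j/2$. Suppose that this holds. Removing $i$ lowers each $s_v$ by at most 1, so for these cubes

$$\tfrac{127}2c_j\le s_v(S\setminus i)<\tfrac{129}2c_j. \tag{11}$$

*Global variance.* By Formula 11, restoring $i$ sends one more unit all the way to the root, where a sink is free. So $f(S)=f(S\setminus i)+1$, and column $i$ of $H$ is outside the span of the other missing columns. Some linear combination of the sinks and the observed sources therefore equals $x_i$ plus noise of variance $O(\nu^2)$.

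*Local variance.* Let $S'$ consist of $S$ and all sources at distance more than $R$ from $i$. The window of $i$ meets at most 8 children of the root. Every other child $u$ has all its sources in $S'$, so $o_u=c_{J-1}$ by induction. At the root, therefore,

$$s_v(S'\setminus i)\ge(2^{15}-8)\,c_{J-1}>k_J .$$

At the other cubes of positive level containing $i$, Formula 11 and monotonicity give $s_v(S'\setminus i)\ge k_j$. By Formula 10, $f(S')=f(S'\setminus i)$.

Hence there is a vector $z$ supported on $S'$ with $z_i=1$ and $Hz=0$. The Gaussian $\langle z,x_{\mathcal R}\rangle$ is independent of the observed cells in the window, and has covariance 1 with $x_i$. So the variance of $x_i$ given these cells is at least $1/\|z\|^2$, for every $\nu$.

There are finitely many pairs $(S,i)$. A sufficiently small $\nu$ thus makes the ratio of local to global variance at least $K$ in all these cases. ∎
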